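# A Short Convergence Proof for Multiagent Q-Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hu and Wellman that multiagent Q-learning converges to Nash equilibrium Q-values. The upper and lower limits of the Q-tables satisfy Bellman inequalities, whichever equilibria the agents select. The hypothesis on the stage games then bounds the limiting error by the discount factor times itself. No stochastic approximation theorem is used, and the deepest result we quote is that a martingale with bounded second moments converges. The original hypothesis is known to be ambiguous. We show that the theorem fails under its loosest reading, and that our formulation covers every run on which the original hypothesis and conclusion both hold. The proof also applies to countable state spaces and to any number of agents.

## 1 Introduction

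An agent that learns alongside others must value each state by what all the agents will do there. Hu and Wellman [6] proposed to treat the current Q-values at a state as a bimatrix game, and to use an equilibrium payoff of that game as the value of the state. Their main result [6, Theorem 3] says that this method converges to Nash equilibrium Q-values when the bimatrix games have equilibria that are either optimal for both agents or saddle points. The proof rests on two convergence lemmas of Szepesvári and Littman [13] and a theorem of Filar and Vrieze [5].

Bowling [3], examining the conference version, showed that the contraction step fails when an optimal equilibrium is compared with a saddle point, and repaired it by strengthening the hypothesis. The later journal version [7] requires a single type of equilibrium throughout learning. Littman [11] identified the payoffs of the two types as a maximum and a maximin. This reduces the theorem to the convergence of ordinary and minimax Q-learning, and is the shortest earlier route we know. It still leaves the analytic work to a general theorem on stochastic approximation.

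We propose to remove that work by passing to the limit first. The Q-values are bounded, so each has an upper and a lower limit. A direct calculation on a single table entry shows that these limits satisfy Bellman inequalities. Time, noise and the order of updates have then disappeared, and the theorem follows in a few lines.

Our proof draws on several existing ideas. The comparison of two bimatrix games (Lemma 1) is the valid part of Hu and Wellman's argument; see also [3, 11]. Absorbing the tail of a noise series into the iterate is the perturbed-state device described by Kushner and Yin [10], and a closely related lemma on sequences is [9, Lemma 10]. Treating upper and lower limits as subsolutions and supersolutions is familiar from the analysis of numerical schemes by Barles and Souganidis [1]. What we add is their combination into a complete short proof, contained in Section 4.3, together with an account of exactly when the theorem holds.

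## 2 Single-Agent Convergence Proofs

When one agent has a single action and both have the same rewards, the algorithm is ordinary Q-learning. A self-contained proof of the multiagent theorem must therefore also prove that Q-learning converges.

Watkins and Dayan [16] did this by building a second decision process that replays past experience. Regehr and Ayoub [12] give a detailed elementary version, quoting the Robbins–Monro theorem. Tsitsiklis [14], Jaakkola, Jordan and Singh [8], and Szepesvári and Littman [13] prove general theorems on noisy asynchronous contractions. Wainwright [15] encloses the error between bounds built from three auxiliary sequences, and obtains rates for synchronous updates. For recent treatments, see [2, 4].

These arguments typically have two layers. The first shows that an auxiliary recursion, driven by the noise, converges. The second transfers the conclusion to the actual Q-values, often by induction over successive periods with shrinking error bounds. Our proof needs neither the auxiliary recursion nor the transfer. Apart from Fatou's lemma, which is needed only for infinite state spaces, it quotes one result.

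**Martingale convergence** [17, Section 12.1]. *If $X_0,X_1,\ldots$ are martingale differences with $\sum_t E(X_t^2)<\infty$, then $\sum_t X_t$ converges almost surely.*

## 3 The Stochastic Game Framework

### 3.1 Stochastic games

**Definition 1** *A 2-player stochastic game consists of a finite or countable state space $S$, finite action sets $A^1,A^2$, bounded rewards $r^1(s,a),r^2(s,a)$, transition probabilities $p(s'|s,a)$, and a discount factor $\beta\in[0,1)$. Here $a=(a^1,a^2)$ denotes a joint action.*

The value of a pair of strategies to agent $k$ is $E\sum_t\beta^t r^k(s_t,a_t)$. The pair is a *Nash equilibrium* if, from every initial state, neither agent can raise its value by changing its own strategy. A strategy is *stationary* if its mixed action depends only on the current state. For a bounded function $f$ on $S$ we write

$$(Pf)(s,a)=\sum_{s'}p(s'|s,a)f(s').$$

### 3.2 Bimatrix games

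In a bimatrix game $M=(M^1,M^2)$, a pair of mixed actions $\pi=(\pi^1,\pi^2)$ pays $\pi^1M^k\pi^2$ to agent $k$. Let $\|M\|$ be the largest absolute value of an entry of $M^1$ or $M^2$. We distinguish two *types* of equilibrium.

**Definition 2** *A Nash equilibrium $\pi$ of $M$ is*

1. *optimal if $\sigma^1M^k\sigma^2\le\pi^1M^k\pi^2$ for all mixed actions $\sigma^1,\sigma^2$ and $k=1,2$;*
2. *a saddle point if $\pi^1M^1\sigma^2\ge\pi^1M^1\pi^2$ and $\sigma^1M^2\pi^2\ge\pi^1M^2\pi^2$ for all mixed actions $\sigma^1,\sigma^2$.*

## 4 The Multiagent Q-Learning Algorithm

### 4.1 Multiagent Q Functions

Fix a stationary Nash equilibrium $\pi_*$, and let $v_*^k(s)$ be its value to agent $k$ from state $s$. Its *Nash equilibrium Q-values* are

$$Q_*^k=r^k+\beta Pv_*^k. \tag{1}$$

At each state they form a bimatrix game $Q_*(s)$. The payoff of $\sigma$ in this game is the value of playing $\sigma$ once and $\pi_*$ afterwards. Hence $\pi_*(s)$ is an equilibrium of $Q_*(s)$, with payoff pair $v_*(s)$.

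### 4.2 Algorithm Description

Learning starts from any fixed bounded tables $Q_0^1,Q_0^2$. At time $t$, a selection rule assigns an equilibrium to each bimatrix game $Q_t(s)$. We denote its payoff pair by $v_t(s)$. The agents play $a_t$ in state $s_t$, observe the rewards and the next state, and set

$$Q_{t+1}^k(s,a)=(1-\alpha_t(s,a))\,Q_t^k(s,a)+\alpha_t(s,a)\big[r^k(s_t,a_t)+\beta v_t^k(s_{t+1})\big]. \tag{2}$$

Actions, learning rates and selections may be randomized and may depend on the past. Let $\mathcal F_t$ be the history just before $s_{t+1}$ is drawn, including $a_t$, $\alpha_t$ and $v_t$. Given $\mathcal F_t$, the next state has distribution $p(\cdot|s_t,a_t)$.

### 4.3 Convergence of the Algorithm

The first two assumptions are those of [6], and are required almost surely.

**Assumption 1** *Each pair $(s,a)$ occurs infinitely often.*

**Assumption 2** *For each $(s,a)$, we have $0\le\alpha_t(s,a)<1$, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$. Moreover $\alpha_t(s,a)=0$ unless $(s,a)=(s_t,a_t)$.*

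On the bimatrix games, Hu and Wellman impose the following condition. Its first clause is their Assumption 3. Its second is declared to be an implicit assumption in the remarks after their theorem.

> **(H)** Each of the games $Q_*(s)$ and $Q_t(s)$ has an equilibrium that is optimal or a saddle point, and within each game all equilibria have the same payoffs.

Their proof takes the type to be the same for the two games being compared. We make this explicit, and ask for it only eventually. We also replace uniqueness of payoffs by the consequence that is actually used.

**Assumption 3** *For each $s$ and all sufficiently large $t$, the games $Q_t(s)$ and $Q_*(s)$ have equilibria of the same type whose payoffs are $v_t(s)$ and $v_*(s)$, respectively.*

The type may vary with the state, the time and the run. Since $v_t(s)$ and $v_*(s)$ are equilibrium payoffs, (H) with agreeing types implies Assumption 3. Sections 5 and 6 show that the agreement can be neither omitted nor weakened further.

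The proof uses one lemma about games and one about learning.

**Lemma 1** *If $\pi$ and $\rho$ are equilibria of the same type in bimatrix games $M$ and $N$, then $|\pi^1M^k\pi^2-\rho^1N^k\rho^2|\le\|M-N\|$ for $k=1,2$.*

**Proof.** Put $\sigma=\pi^2$ if both equilibria are optimal, and otherwise put $\sigma=\rho^2$. Then

$$\pi^1M^1\pi^2\;\le\;\pi^1M^1\sigma\;\le\;\pi^1N^1\sigma+\|M-N\|\;\le\;\rho^1N^1\rho^2+\|M-N\|.$$

In the optimal case, the first step is an equality and the last is the optimality of $\rho$. In the saddle case, the first step is the saddle property of $\pi$, and the last holds because $\rho^1$ is a best response to $\rho^2$. Exchanging the games or the agents gives the remaining inequalities. □

An overline will denote $\limsup_{t\to\infty}$ and an underline $\liminf_{t\to\infty}$, taken entry by entry.

**Lemma 2** *Under Assumptions 1–2, almost surely the tables $Q_t$ are uniformly bounded and, for $k=1,2$,*

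$$r^k+\beta P\underline v^k\;\le\;\underline Q^k\;\le\;\overline Q^k\;\le\;r^k+\beta P\overline v^k. \tag{3}$$

**Proof.** Choose a constant $B$ with $|Q_0^k|\le B$ and $|r^k|\le(1-\beta)B$ for both agents. Each $v_t^k(s)$ is an average of entries of $Q_t^k$, so (2) gives $|Q_t^k|\le B$ and $|v_t^k|\le B$ by induction.

There are countably many entries, so it suffices to treat one. Fix $k,s,a$, and write $q_t=Q_t^k(s,a)$ and $\alpha_t=\alpha_t(s,a)$. Then (2) reads

$$q_{t+1}=(1-\alpha_t)q_t+\alpha_ty_t+m_t, \tag{4}$$

where

$$y_t=(r^k+\beta Pv_t^k)(s,a),\qquad m_t=\alpha_t\beta\big[v_t^k(s_{t+1})-(Pv_t^k)(s,a)\big].$$

Since $\alpha_t$ vanishes unless $(s,a)=(s_t,a_t)$, we have $E(m_t|\mathcal F_t)=0$. Also $|m_t|\le2B\alpha_t$. For each positive integer $n$, the variables $m_t\mathbf 1\{\alpha_0^2+\cdots+\alpha_t^2\le n\}$ are therefore martingale differences whose squares sum to at most $4B^2n$, and their series converges almost surely. On almost every run, some $n$ makes all the indicators equal to 1. Thus $\sum_tm_t$ converges almost surely.

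Fix such a run. The tails $R_t=\sum_{u\ge t}m_u$ tend to 0. Substituting $m_t=R_t-R_{t+1}$ in (4) gives, for any constant $c$,

$$q_{t+1}+R_{t+1}-c=(1-\alpha_t)(q_t+R_t-c)+\alpha_t(y_t+R_t-c).$$

If $c>\overline y$, the last term is nonpositive from some time $T$ on. Because $\sum_t\alpha_t=\infty$,

$$q_t+R_t-c\;\le\;(q_T+R_T-c)\prod_{u=T}^{t-1}(1-\alpha_u)\;\longrightarrow\;0.$$

Hence $\overline q\le\overline y\le(r^k+\beta P\overline v^k)(s,a)$, where the second step uses Fatou's lemma if $S$ is infinite. Reversing signs gives the lower bound. □

We can now prove the main theorem.

**Theorem 1** *Under Assumptions 1–2, on almost every run that satisfies Assumption 3, we have $Q_t^k(s,a)\to Q_*^k(s,a)$ for all $k,s,a$.*

**Proof.** Let

$$L=\sup_{k,s,a}\;\limsup_{t\to\infty}|Q_t^k(s,a)-Q_*^k(s,a)|<\infty.$$

By Assumption 3 and Lemma 1, $|v_t^k(s)-v_*^k(s)|\le\|Q_t(s)-Q_*(s)\|$ for large $t$. The action sets are finite, so $v_*^k-L\le\underline v^k\le\overline v^k\le v_*^k+L$. Inserting this in (3) and using (1), we obtain

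$$Q_*^k-\beta L\;\le\;\underline Q^k\;\le\;\overline Q^k\;\le\;Q_*^k+\beta L.$$

Thus $L\le\beta L$, and $L=0$. □

The journal version [7] places its hypothesis only on the games that arise during learning. The same two lemmas prove that version, if we compare the run with itself. Not even the existence of a stationary equilibrium has to be known beforehand.

**Theorem 2** *Let Assumptions 1–2 hold. Suppose that almost surely, for each $s$, the equilibria selected in $Q_t(s)$ are eventually all of one type. Then $Q_t$ converges almost surely to the Q-values of a stationary Nash equilibrium.*

**Proof.** Let $D=\sup_{k,s,a}(\overline Q^k-\underline Q^k)(s,a)<\infty$. Lemma 1, applied to $Q_t(s)$ and $Q_u(s)$ as $t,u\to\infty$, gives $\overline v^k-\underline v^k\le D$. By (3), $D\le\beta D$, so $D=0$. Hence $Q_t$ and $v_t$ have limits $Q$ and $v$, and $Q^k=r^k+\beta Pv^k$.

For each $s$, take a limit point $\pi(s)$ of the selected equilibria. It is an equilibrium of $Q(s)$ with payoff $v(s)$. Consequently, in any play of the stochastic game where the opponent of agent $k$ follows $\pi$,

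$$E\big[r^k(s_t,a_t)+\beta v^k(s_{t+1})\big]\le E\,v^k(s_t),$$

with equality if agent $k$ follows $\pi$ too. Multiply by $\beta^t$ and sum over $t$. Agent $k$ obtains at most $v^k(s_0)$, and obtains exactly this by following $\pi$. So $\pi$ is a Nash equilibrium with values $v$ and Q-values $Q$. □

We add three remarks. First, when $S$ is finite, the entrywise convergence above is convergence in the maximum norm. Second, Assumption 1 follows from Assumption 2 and is listed only for comparison with [6]. Third, both theorems hold for any number of agents, with a saddle point defined as an equilibrium at which no agent's payoff can be lowered by joint deviations of the others. In Lemma 1, read $\pi^2$ and $\rho^2$ as the mixed actions of all the other agents. Nothing else changes.

## 5 An Example

Bowling's example [3] shows that the contraction estimate can fail when the types differ. We show that under (H) alone, convergence itself can fail. This section is not needed for the proofs above.

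The construction uses nonzero initial tables and sets some learning rates to zero. The statement of [6, Theorem 3] permits both. Cycling of value iteration in general-sum games was studied by Zinkevich, Greenwald and Littman [18].

### 5.1 The Gift Game

The states are the integers modulo 4, and $\beta=1/2$. Agent 1 is the *donor* in even states and agent 2 in odd states. The other agent is the *recipient*. We list the donor's payoff first and define

| $G(x,y)$ | *Accept* | *Refuse* |
|---|---|---|
| *Give* | $x,\ y$ | $0,\ -1$ |
| *Keep* | $0,\ 0$ | $0,\ -1$ |

The rewards in every state are $G(-1,4)$. The joint action (*Give*, *Accept*) moves the state from $i$ to $i+1$. Every other joint action leaves it unchanged.

### 5.2 Equilibria

Suppose $x\ne0$ and $y\ge4$. Then *Accept* is strictly dominant in $G(x,y)$, and the equilibrium is unique. If $x>0$ it is (*Give*, *Accept*), which is optimal. If $x<0$ it is (*Keep*, *Accept*), a saddle point with payoff $(0,0)$.

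Always playing (*Keep*, *Accept*) is a stationary Nash equilibrium with value 0, since no positive reward is available against an agent who never gives. Its Q-values are $Q_*(i)=G(-1,4)$. Thus (H) holds on any run whose tables keep the form $G(x_i,y_i)$, with $x_i\ne0$ and $y_i\ge4$, in every state $i$.

### 5.3 A Run That Does Not Converge

Call state $i$ *on* if $x_i>0$ and *off* if $x_i<0$. The agents exchange roles between consecutive states. An update of (*Give*, *Accept*) at $i$ therefore moves $(x_i,y_i)$ toward

$$(-1,\,4)\ \text{ if } i+1 \text{ is off},\qquad \big(-1+\tfrac12y_{i+1},\;4+\tfrac12x_{i+1}\big)\ \text{ if } i+1 \text{ is on}.$$

In the second case the first coordinate is at least 1. In both cases $y_i\ge4$ is preserved. Updating any of the other three entries while $i$ is off leaves that entry unchanged.

Give the $n$th scheduled update of each entry the rate $1/(n+1)$, halved if it would otherwise make $x_i$ exactly zero. Between scheduled updates, the agents travel to the required state by playing (*Give*, *Accept*) with rate zero. Start with $x_0=1$, $x_1=x_2=x_3=-1$ and all $y_i=4$. When $i$ is the only state that is on, perform the following round.

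1. Update (*Give*, *Accept*) at $i-1$ until $x_{i-1}\ge1/2$.
2. Update (*Give*, *Accept*) at $i$ until $x_i\le-1/2$.
3. Update each of the other three entries at $i$ once.

Steps 1 and 2 terminate because the rates have divergent sum, $i$ is on during step 1, and $i+1$ is off during step 2. Afterwards $i-1$ is the only state that is on, and the next round begins.

Every entry is updated in every four consecutive rounds, so Assumptions 1–2 hold. The tables keep the required form, so (H) holds. Yet each $x_i$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. The tables have no limit.

## 6 Discussion of the Hypothesis

The example shows that some condition must accompany (H). Assumption 3 is the weakest possible one.

**Proposition 1** *If a run satisfies (H) and $Q_t\to Q_*$ entrywise, then it satisfies Assumption 3.*

**Proof.** Fix $s$, and choose an optimal equilibrium or a saddle point of each $Q_t(s)$. By (H), its payoff is $v_t(s)$. If a type occurs infinitely often, take a convergent subsequence of the chosen equilibria of that type. The defining inequalities pass to the limit, so $Q_*(s)$ has an equilibrium of that type. By (H), its payoff is $v_*(s)$. Since there are only two types, from some time on every type that occurs is one that occurs infinitely often. □

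Under Assumptions 1–2 and (H), then, the runs that converge to $Q_*$ are exactly the runs covered by Theorem 1, up to a null set.

## 7 Summary

We have derived the convergence of multiagent Q-learning from two facts. The upper and lower limits of the tables satisfy Bellman inequalities, and the payoffs of equilibria of the same type differ by no more than their games do. Together these give $L\le\beta L$ for the limiting error. The argument proves the original theorem wherever its conclusion is true, and also proves the later journal version.
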